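# A SHORT PROOF OF THE MARTINOVIC–SCHEITHAUER BOUND FOR THE GAP OF THE SKIVING STOCK PROBLEM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The skiving stock problem asks how many objects of a prescribed minimum length can be assembled from a supply of items of $m$ types. Martinovic and Scheithauer showed that its additive integrality gap is less than $\lceil\beta/2\rceil\le\lceil m/2\rceil$, where $\beta\ge1$ is the least number of item types present in a residual instance. (For $\beta=0$ the gap is zero.) We give a direct proof in a few lines, by showing that the gap lies below two integers whose sum is $\beta+1$. We also give short proofs of two further theorems of these authors: the integer round-down property of semi-divisible instances, and the formula for the gap of their family of instances with three item types.

**Keywords:** Skiving Stock Problem, Bin Covering, Additive Integrality Gap.

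## 1 INTRODUCTION

In the one-dimensional skiving stock problem (SSP), there are $b_i$ items of length $l_i$ for each $i\in I:=\{1,\dots,m\}$. The task is to form as many disjoint groups of items as possible, each of total length at least $L$. The problem is also known as dual bin packing or bin covering [1]. The name used here comes from the paper industry [4]. Zak [12] studied a pattern model for it, similar to the cutting stock model of Gilmore and Gomory [3].

This note concerns the difference between the optimal values of that model and of its linear relaxation. Its purpose is to simplify the proof of the main upper bound of Martinovic and Scheithauer [9]. All proofs below are self-contained.

## 2 DEFINITIONS AND NOTATION

We write $E=(m,l,L,b)$ for an instance, where all lengths are positive and $b$ is a vector of positive integers. Inequalities and roundings of vectors are componentwise, and $e$ is the all-ones vector.

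**Definition 1.** A *pattern* is a vector $a\in\mathbb Z_+^m$ with $l^\top a\ge L$. It is *minimal* if deleting any one of its items brings the length below $L$.

Every pattern contains a minimal one, and there are finitely many minimal patterns $a^1,\dots,a^n$. Let $A$ be the matrix with these columns, and put

$$
\begin{aligned}
z^*(E)&:=\max\{e^\top x \mid Ax\le b,\ x\in\mathbb Z_+^n\},\\
z_c^*(E)&:=\max\{e^\top x \mid Ax\le b,\ x\in\mathbb R_+^n\}.
\end{aligned}
$$

The second problem is the *continuous relaxation*. Its feasible region is a polytope, so it has an optimal extreme point.

**Definition 2.** The *gap* of $E$ is $\Delta(E):=z_c^*(E)-z^*(E)$. The instance has the *integer round-down property* (IRDP) if $\Delta(E)<1$.

Replacing $l_i$ by $\min\{l_i,L\}$ does not change the set of patterns, so we assume $l_i\le L$ throughout. Definition 1 then gives

$$
L\le l^\top a^j<2L\qquad(j=1,\dots,n). \tag{1}
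$$

## 3 MOTIVATION AND CONTRIBUTIONS

Zak [12] proved the IRDP for $m=2$. Martinovic and Scheithauer then obtained $\Delta(E)<m-1$ for $m\ge2$ in [7], $\Delta(E)<(m+1)/2$ in [8], and the bound considered here in [9, Corollary 2]. If every $l_i$ divides $L$, the gap is at most $4/3$ [6]. No constant bound holds in general. After the bin packing gap was shown to be unbounded [10], Ripatti [11] constructed skiving instances with $k$ items and a gap of order $\sqrt{\log k/\log\log k}$.

The theorems below are all due to Martinovic and Scheithauer [9], whose proofs are the only earlier ones known to us. Our contribution lies in the arguments.

- Section 4 proves the main bound, including its dependence on $\beta$. We round down an optimal extreme point and add patterns greedily, but never determine how many can be added. That number enters two estimates of the gap with opposite signs and cancels.
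- Section 5 proves the IRDP of semi-divisible instances by cutting a single row of items. No analysis of a first fit algorithm is needed.
- Section 6 finds the gap of the three-type family in [9] from one integer weighting of the items.

The tools in Section 4 are classical. Rounding down a basic solution is standard in cutting and packing, see for example [5], and it underlies [7, 8, 9]. The length estimate is the usual one for the dual next fit heuristic [1], and it also appears in [9, Lemma 2].

## 4 THE UPPER BOUND FOR THE GAP

### 4.1 Residual Instances and the Earlier Proof

**Definition 3** ([9]). Let $x$ be an optimal extreme point of the continuous relaxation, and let $\bar b:=b-A\lfloor x\rfloor$. Then $(m,l,L,\bar b)$ is a *residual instance* of $E$. We denote by $\beta\le m$ the least number of nonzero entries of $\bar b$ over all such $x$.

The proof in [9] has four stages:

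1. The gap of $E$ is compared with that of a residual instance, using the optimality of $x-\lfloor x\rfloor$ for the residual relaxation [9, Lemma 1].
2. Items of total length at least $(\rho-1)L$ are shown to yield $\lfloor\rho/2\rfloor$ patterns, separately for even and odd $\rho$ [9, Lemma 2].
3. This is converted into a bound for the gap when $\rho-1\le z_c^*<\rho$ [9, Theorem 3].
4. Starting from $Ax=b$ and the bound $m$ on the size of the support of $x$, an iteration discards one component for each exhausted item type [9, Corollary 2].

The last stage needs care, because one component can exhaust several types. This already happens for $l=(3,2)^\top$, $L=5$, $b=(1,1)^\top$.

The following proof needs no second optimization problem, parity distinction or elimination of item types, and it does not use $Ax=b$.

### 4.2 A Direct Proof

**Theorem 1** ([9, Corollary 2]). *Let $E$ be an instance of the SSP. If $\beta\ge1$, then*

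$$
\Delta(E)<\lceil\beta/2\rceil .
$$

*If $\beta=0$, then $\Delta(E)=0$. In particular, $\Delta(E)<\lceil m/2\rceil$ always holds.*

**Proof.** Choose $x$ and $\bar b$ attaining $\beta$. Put $f:=x-\lfloor x\rfloor$ and $s:=e^\top f$, and note that $Af\le\bar b$. If $\beta=0$, this forces $f=0$, so $\Delta(E)=0$. Now let $\beta\ge1$.

Remove minimal patterns from $\bar b$, in any way, until the remaining length is less than $L$. If $g$ patterns are removed, adding them to $\lfloor x\rfloor$ shows that

$$
\Delta(E)\le s-g .
$$

*Length.* By (1), we have $sL\le l^\top Af\le l^\top\bar b<2gL+L$. Hence $s<2g+1$.

*Dimension.* The columns $a^j$ with $f_j>0$ are linearly independent. Otherwise, a dependence $Ad=0$ among them would make both $x\pm\varepsilon d$ feasible for small $\varepsilon>0$, and $x$ would not be extreme. Since $Af\le\bar b$, these columns vanish wherever $\bar b$ does. So there are at most $\beta$ of them, and $f_j<1$ gives $s<\beta$.

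Consequently,

$$
\Delta(E)<g+1\qquad\text{and}\qquad\Delta(E)<\beta-g. \tag{2}
$$

The two right-hand sides are integers with sum $\beta+1$, so one of them is at most $\lceil\beta/2\rceil$. □

**Remark 1.** The case $\beta=0$ is not listed separately in [9], but it has to be, since the strict inequality would read $0<0$. The instance in Subsection 4.1 shows that this case occurs.

**Remark 2.** The argument also proves [9, Theorem 3]: if $z_c^*(E)<\rho$ for an integer $\rho$, then $\Delta(E)<\lceil\rho/2\rceil$. Use the zero vector in place of $\lfloor x\rfloor$, so that $f=x$ and $\bar b=b$. The hypothesis $s<\rho$ then replaces the dimension count, and (2) holds with $\rho$ in place of $\beta$.

**Remark 3.** Averaging the two inequalities in (2) gives $\Delta(E)<(\beta+1)/2$, and hence the older bound of [8]. The ceiling in Theorem 1 comes from taking their minimum instead.

## 5 TWO CLASSES OF INSTANCES WITH THE IRDP

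We say that $\lambda$ *divides* $\mu$ if $\mu/\lambda$ is an integer.

**Definition 4.** A set of lengths is a *chain* if each of its members divides $L$ and all larger members. Following [9], an instance is *strongly divisible* if its item lengths form a chain. It is *semi-divisible* if they can be split into two chains, one of which may be empty.

**Theorem 2** ([9, Theorems 5 and 6]). *Every semi-divisible instance, and hence every strongly divisible instance, has the IRDP.*

**Proof.** Lay the items end to end on the real line, starting at the origin. Those of the first chain go to the right and those of the second to the left, longest first on each side.

An item of length $\lambda$ is preceded only by items whose lengths are multiples of $\lambda$. Its endpoints are therefore consecutive multiples of $\lambda$. Since $\lambda$ divides $L$, no multiple of $L$ lies in its interior.

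We can thus cut the row at all multiples of $L$ without splitting an item. This produces patterns of length exactly $L$ and at most two shorter end pieces. Together the end pieces have length less than $2L$, and they form one more pattern if their length is at least $L$. Hence $z^*(E)\ge\lfloor l^\top b/L\rfloor$, whereas $z_c^*(E)\le l^\top b/L$ by (1). □

The alignment of sorted divisible lengths is familiar from bin packing [2]. The idea of joining the two end pieces is taken from [9].

## 6 A FAMILY OF INSTANCES WITHOUT THE IRDP

Let $\xi_1,\xi_2\ge2$ be coprime integers and let $N:=\xi_1\xi_2$. The instance $E(\xi_1,\xi_2)$ of [9] is given by $L=1$ and

$$
l=\Big(\frac1{\xi_1},\ \frac1{\xi_2},\ \frac1{N+1}\Big)^\top,\qquad
b=(\xi_1-1,\ \xi_2-1,\ \xi_1+\xi_2+1)^\top .
$$

Its total length is

$$
l^\top b=2-\frac{\xi_1+\xi_2}{N}+\frac{\xi_1+\xi_2+1}{N+1}=2+\delta,
\qquad \delta:=\frac{N-\xi_1-\xi_2}{N(N+1)} .
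$$

Here $\delta>0$, because $(\xi_1-1)(\xi_2-1)\ge2$.

In [9], a case analysis first excludes all minimal patterns $a\le b$ with length in $[1,1+\delta]$, and the gap is deduced from this. We find the gap first, by rounding the entries of $Nl$ up to integers.

**Theorem 3** ([9, Theorem 8]). *For coprime integers $\xi_1,\xi_2\ge2$, the instance $E=E(\xi_1,\xi_2)$ has gap $\Delta(E)=1+\delta$. Moreover, every pattern $a\le b$ satisfies $l^\top a>1+\delta$.*

**Proof.** For each $i$, use the pattern consisting of $1/l_i$ items of type $i$ with frequency $l_ib_i$. Together with (1), this shows that $z_c^*(E)=l^\top b=2+\delta$.

Give the three types the weights $w:=(\xi_2,\xi_1,1)^\top$. Every pattern $a\le b$ satisfies

$$
w^\top a=N\,l^\top a+\frac{a_3}{N+1}\ge N .
$$

Equality would require $a_3=0$ and $a_1\xi_2+a_2\xi_1=\xi_1\xi_2$. Coprimality would then give $\xi_1\mid a_1$ and $\xi_2\mid a_2$. As $a\le b$, this means $a=0$, which is not a pattern.

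Thus every pattern $a\le b$ weighs at least $N+1$. The whole supply weighs only $w^\top b=2N+1$, so it does not contain two disjoint patterns. Hence $z^*(E)=1$ and $\Delta(E)=1+\delta$.

Finally, if $a\le b$ is a pattern, then $b-a$ is not. Therefore $l^\top a>l^\top b-1=1+\delta$. □

**Remark 4.** The instance $E(2,3)$ also illustrates Theorem 1. The fractional solution above has frequencies $1/2$, $2/3$ and $6/7$. We have $s=85/42$, $g=1$ and $\beta=3$. Both bounds in (2) equal $2$, and the gap is $43/42$. In particular, the ceiling in Theorem 1 cannot be replaced by a floor for $\beta=3$.

## 7 CONCLUSIONS

For $\beta\ge1$, the bound $\Delta(E)<\lceil\beta/2\rceil$ follows from two estimates for one greedy completion of a rounded extreme point. If the completion adds few patterns, the residual length is small, and so is the gap. If it adds many, it recovers much of the rounding loss, which is less than $\beta$. We have also given short proofs of the IRDP for semi-divisible instances and of the gap formula for $E(\xi_1,\xi_2)$.

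The bound itself has not been improved. The proof works for any choice of the added minimal patterns, so a more careful choice is a natural starting point for a smaller coefficient of $\beta$.

## REFERENCES

[1] ASSMANN SF, JOHNSON DS, KLEITMAN DJ & LEUNG JYT. 1984. On a dual version of the one-dimensional bin packing problem. *Journal of Algorithms*, **5**: 502–525.

[2] COFFMAN JR EG, GAREY MR & JOHNSON DS. 1987. Bin packing with divisible item sizes. *Journal of Complexity*, **3**: 406–428.

[3] GILMORE PC & GOMORY RE. 1961. A linear programming approach to the cutting-stock problem. *Operations Research*, **9**: 849–859.

[4] JOHNSON MP, RENNICK C & ZAK EJ. 1997. Skiving addition to the cutting stock problem in the paper industry. *SIAM Review*, **39**(3): 472–483.

[5] KARMARKAR N & KARP RM. 1982. An efficient approximation scheme for the one-dimensional bin-packing problem. *Proceedings of the 23rd Annual Symposium on Foundations of Computer Science*, pp. 312–320.

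[6] MARTINOVIC J. 2020. A note on the integrality gap of cutting and skiving stock instances: Why 4/3 is an upper bound for the divisible case? Preprint MATH-NM-01-2020, Technische Universität Dresden.

[7] MARTINOVIC J & SCHEITHAUER G. 2016. Integer rounding and modified integer rounding for the skiving stock problem. *Discrete Optimization*, **21**: 118–130.

[8] MARTINOVIC J & SCHEITHAUER G. 2017. LP-based relaxations of the skiving stock problem – improved upper bounds for the gap. *Operations Research Proceedings 2015*, pp. 49–54.

[9] MARTINOVIC J & SCHEITHAUER G. 2019. New theoretical investigations on the gap of the skiving stock problem. *Pesquisa Operacional*, **39**(1): 1–35.

[10] OPENAI. 2026. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math.

[11] RIPATTI A. 2026. Slot trees and the additive configuration gap in bin packing. Preprint, arXiv:2612.24601.

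[12] ZAK EJ. 2003. The skiving stock problem as a counterpart of the cutting stock problem. *International Transactions in Operational Research*, **10**: 637–650.
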